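# A Short Proof of the Spectral Theorem for Constraint Preconditioners in Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a symmetric augmented matrix with a negative definite leading block, a zero trailing block and $m$ linearly independent constraints. Precondition it by replacing the leading block with its diagonal. Bergamaschi, Gondzio and Zilli showed that the preconditioned matrix has at least $2m$ unit eigenvalues, and that its spectrum is positive and no more spread out than that of the diagonally preconditioned leading block. We prove this theorem in a few lines by taking a common factor out of $m$ rows and $m$ columns of one determinant. The proof needs no formula for the inverse of the preconditioner, no null-space basis and no reduction to triangular form. The same argument gives their results for diagonally regularized systems and for nonlinear programs with a positive definite Hessian. With more constraints than variables the unregularized preconditioner is singular, and we prove the corresponding statement after redundant constraints are removed.

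**Keywords:** interior-point methods, constraint preconditioners, eigenvalue bounds

## 1. Introduction

An interior point method for convex quadratic programming obtains its search directions from linear systems with the first of the two matrices

$$H=\begin{bmatrix} C & A^T\\ A & 0\end{bmatrix},\qquad P=\begin{bmatrix} E & A^T\\ A & 0\end{bmatrix}. \tag{1}$$

Here $C\in\mathbb R^{n\times n}$ is symmetric negative definite and $A\in\mathbb R^{m\times n}$. The second matrix, with $E=\operatorname{diag}(C)$, is the preconditioner studied by Bergamaschi, Gondzio and Zilli [2]. Their main result [2, Theorem 4.1] states that, if $A$ has full rank and $m<n$, then $P^{-1}H$ has at least $2m$ unit eigenvalues, the others are positive, and

$$\frac{\lambda_{\max}(P^{-1}H)}{\lambda_{\min}(P^{-1}H)}\le\kappa(E^{-1}C), \tag{2}$$

where $\kappa$ is the ratio of the largest to the smallest eigenvalue. It also states that all eigenvalues are unit if $m\ge n$.

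Preconditioners which retain the constraint blocks were analyzed earlier by Lukšan and Vlček [7] and by Keller, Gould and Wathen [5]. The count $2m$ is proved in [5], where the remaining eigenvalues are also identified as those of a pencil on the null space of $A$. This analysis was extended by Dollar [4] to a nonzero trailing block, and by Loghin [6] to preconditioners with a singular leading block. An eigenvalue of multiplicity $2m$ also arises in the shifted pencils of Cliffe, Garratt and Spence [3].

The multiplicity is the laborious part of the theorem. The unit eigenvalue is in general defective, so counting its eigenvectors is not enough. The proofs known to us therefore begin by producing a block triangular form. In [2] this is done by computing $P^{-1}H$ explicitly. In [5] it is done with an orthogonal factorization of $A^T$ and a permutation of the resulting $3\times3$ block pencil.

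We show that this stage can be omitted. The theorem follows from the identity

$$\det(H-\lambda P)=(1-\lambda)^{2m}\det\begin{bmatrix} C-\lambda E & A^T\\ A&0\end{bmatrix},$$

which holds by inspection. The first factor gives the multiplicity, and the second gives the bounds.

The tools are old. Rescaling block rows and columns of a characteristic determinant is familiar from Young's analysis of overrelaxation [8]. Our treatment of the second factor is the usual nonsingularity argument for saddle point matrices [1, Section 3], and it leads to the same Rayleigh quotient as in [2]. Our contribution is the use of the identity in place of the triangular reduction. We have not seen the theorem proved in this way, although so elementary an identity may well have been noticed before.

Section 2 fixes the matrices and the notation. Section 3 proves the theorem, compares the proof with earlier ones, and treats the regularized and nonlinear cases. Section 4 contains our conclusions.

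## 2. Linear algebra in interior point methods

In quadratic programming $C=-Q-\Theta^{-1}$, where the Hessian $Q$ is symmetric positive semidefinite and $\Theta$ is diagonal with positive entries. Regularization replaces (1) with

$$H_R=\begin{bmatrix} C-R_p & A^T\\ A & R_d\end{bmatrix},\qquad P_R=\begin{bmatrix} E-R_p & A^T\\ A & R_d\end{bmatrix}, \tag{3}$$

where $R_p$ and $R_d$ are diagonal. They are positive definite in [2], but we only require nonnegative entries. The systems of nonlinear programming also have the form (3); see Section 3.3.

Unless stated otherwise, we assume only that $C$ is real symmetric negative definite and $E=\operatorname{diag}(C)$. Eigenvalues are counted with algebraic multiplicity. We set

$$\alpha=\lambda_{\min}(E^{-1}C),\qquad \beta=\lambda_{\max}(E^{-1}C),\qquad q(x)=\frac{x^*Cx}{x^*Ex}\quad(0\neq x\in\mathbb C^n).$$

The matrix $E^{-1}C$ is similar to the symmetric positive definite matrix $(-E)^{-1/2}(-C)(-E)^{-1/2}$. Rayleigh's principle therefore gives

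$$0<\alpha\le q(x)\le\beta, \tag{4}$$

with both bounds attained. This is the only result we use beyond the basic properties of determinants.

## 3. Preconditioners

### 3.1. Spectral analysis

**Theorem 3.1.** *Let $A$ have full row rank, so that $m\le n$. Then $P$ is nonsingular, at least $2m$ eigenvalues of $P^{-1}H$ are unit, and all its eigenvalues lie in $[\alpha,\beta]$. In particular they are positive, (2) holds, and they are all unit if $m=n$.*

**Proof:** For a complex $n\times n$ matrix $S$ write $B(S)=\left[\begin{smallmatrix} S&A^T\\ A&0\end{smallmatrix}\right]$. Then

$$B(S)\text{ singular}\quad\Longrightarrow\quad x^*Sx=0\ \text{ for some }x\ne0. \tag{5}$$

Indeed, a nonzero null vector $(x,y)$ satisfies $Sx+A^Ty=0$ and $Ax=0$. Here $x\neq0$ because $A^T$ is injective, and $x^*Sx=-(Ax)^*y=0$. In particular $P=B(E)$ is nonsingular.

Taking $1-\lambda$ out of the last $m$ rows, and then out of the last $m$ columns, gives

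$$\det(H-\lambda P)=\det\begin{bmatrix} C-\lambda E&(1-\lambda)A^T\\ (1-\lambda)A&0\end{bmatrix}=(1-\lambda)^{2m}\det B(C-\lambda E). \tag{6}$$

The left side is $\det P$ times the characteristic polynomial of $P^{-1}H$, and $\det B(C-\lambda E)$ is a polynomial in $\lambda$. Hence at least $2m$ of the $n+m$ eigenvalues are unit.

Any eigenvalue $\lambda\ne1$ makes $B(C-\lambda E)$ singular, so $\lambda=q(x)$ for some $x\neq0$ by (5). Also $1=q(e_1)$ for the first coordinate vector $e_1$, since $C$ and $E$ have the same diagonal. By (4), every eigenvalue lies in $[\alpha,\beta]$. □

This is the whole proof. The table sets its steps beside those of the two standard arguments.

| Step | Proof in [2] | Proof from [5] | Proof above |
|---|---|---|---|
| Preparation | Form $(AE^{-1}A^T)^{-1}$ and the blocks of $P^{-1}H$ | Factorize $A^T$, transform the pencil, permute blocks | None |
| $2m$ unit eigenvalues | $m$ from an identity block, $m$ from left eigenvectors of another block | Diagonal blocks of the triangular form | The factor in (6) |
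| Other eigenvalues | Rayleigh quotient | Reduced pencil and interlacing | Rayleigh quotient |

To deduce (2) one must also know that $1\in[\alpha,\beta]$. This fact is quoted from the literature in [2, Lemma 4.3], and here it is the observation $q(e_1)=1$. The reduction in [5] yields further information, on eigenvectors and on the minimal polynomial, which is not part of the theorem and which we do not rederive.

The multiplicity in Theorem 3.1 must be understood algebraically. For example, if $A=I$, then

$$P^{-1}H=\begin{bmatrix} I&0\\ C-E&I\end{bmatrix},$$

which is not diagonalizable unless $C=E$.

It remains to discuss $m>n$, which is included in the statement of [2, Theorem 4.1]. In that case $A^Ty=0$ for some $y\ne0$, and both $H$ and $P$ annihilate $(0,y)$. Thus $P^{-1}H$ is not defined. The assertion holds once this common null space is removed.

**Corollary 3.2.** *Let $m>n$ and $\operatorname{rank}A=n$. Form $H_1$ and $P_1$ as in (1) from any $n$ linearly independent rows of $A$. Then there is a nonsingular $T$ such that*

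$$THT^T=\begin{bmatrix}H_1&0\\0&0\end{bmatrix},\qquad TPT^T=\begin{bmatrix}P_1&0\\0&0\end{bmatrix}.$$

*Moreover, $P_1$ is nonsingular and all eigenvalues of $P_1^{-1}H_1$ are unit.*

**Proof:** Let $A_1$ consist of the chosen rows. Row operations give a nonsingular $L$ with $LA=\left[\begin{smallmatrix}A_1\\0\end{smallmatrix}\right]$. Take $T=\operatorname{diag}(I_n,L)$ and apply Theorem 3.1 to the square matrix $A_1$. □

### 3.2. Spectral analysis for the regularized case

With regularization, the factor $1-\lambda$ still comes out of all the last $m$ rows. It then comes out of each of the last $m$ columns that has not been regularized. For positive definite $R_p$ and $R_d$, the next theorem gives [2, Theorem 4.2], with no condition on $A$. The count $2m-p$ for a trailing block of rank $p$ is known; see [4].

**Theorem 3.3.** *Let $R_p$ and $R_d$ be diagonal with nonnegative entries, and let $p=\operatorname{rank}R_d$. Suppose that $[\,A\ \ R_d\,]$ has full row rank, which is automatic if $p=m$. Then $P_R$ is nonsingular and at least $2m-p$ eigenvalues of $P_R^{-1}H_R$ are unit. Each eigenvalue $\lambda\neq1$ has the form*

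$$\lambda=\frac{-x^TCx+\delta}{-x^TEx+\delta}>0,\qquad \delta=x^TR_px+y^TR_dy\ge0, \tag{7}$$

*for some real vectors $x\ne0$ and $y$. If $R_p$ is positive definite, then $\delta>0$.*

**Proof:** Suppose that $t\ne0$ and that a nonzero complex vector $(x,y)$ satisfies

$$Sx+tA^Ty=0,\qquad Ax+R_dy=0. \tag{8}$$

If $x=0$, then $A^Ty=0$ and $R_dy=0$, so $y=0$ by the rank assumption. Hence $x\ne0$, and

$$x^*Sx=-t(Ax)^*y=t\,y^*R_dy. \tag{9}$$

For $S=E-R_p$ and $t=1$, the left side of (9) is negative and the right side is nonnegative. Thus $P_R$ is nonsingular.

Now put $t=1-\lambda$ and $S=C-\lambda E-tR_p$. Then

$$\det(H_R-\lambda P_R)=\det\begin{bmatrix}S&tA^T\\ tA&tR_d\end{bmatrix}=t^m\det\begin{bmatrix}S&tA^T\\ A&R_d\end{bmatrix}.$$

In the last matrix, the $m-p$ columns through the zero diagonal entries of $R_d$ are also divisible by $t$. This gives $2m-p$ unit eigenvalues.

An eigenvector $(x,y)$ for $\lambda\ne1$ satisfies (8), and (9) becomes

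$$x^*(C-\lambda E)x=(1-\lambda)(x^*R_px+y^*R_dy).$$

Solving for $\lambda$ gives (7) with conjugate transposes. So $\lambda$ is real and positive, and the eigenvector may be taken real. The last assertion follows from $x\neq0$. □

The bounds of [2, Corollaries 4.4 and 4.5] follow by averaging.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, all eigenvalues of $P_R^{-1}H_R$ lie in $[\alpha,\beta]$. If, in addition, $C=-Q-\Theta^{-1}$ as in Section 2, with $Q$ positive definite and $D=\operatorname{diag}(Q)$, then*

$$\lambda_{\min}(D^{-1}Q)\le\alpha\le1\le\beta\le\lambda_{\max}(D^{-1}Q).$$

**Proof:** For $b>0$ and $\delta\ge0$,

$$\frac{a+\delta}{b+\delta}=\frac{b}{b+\delta}\cdot\frac ab+\frac{\delta}{b+\delta}\cdot1$$

is a convex combination of $a/b$ and $1$. Thus (7) lies between $q(x)$ and $1=q(e_1)$, and both belong to $[\alpha,\beta]$.

In the same way,

$$q(x)=\frac{x^*Qx+x^*\Theta^{-1}x}{x^*Dx+x^*\Theta^{-1}x}$$

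lies between $x^*Qx/x^*Dx$ and $1=e_1^TQe_1/e_1^TDe_1$. By Rayleigh's principle, both belong to $[\lambda_{\min}(D^{-1}Q),\lambda_{\max}(D^{-1}Q)]$. Since $\alpha$ and $\beta$ are values of $q$, the claim follows. □

### 3.3. Spectral analysis for the nonlinear case

For inequality constrained nonlinear programs, the matrices of [2, Section 4.2] are

$$H_N=\begin{bmatrix}-Q&A^T\\ A&ZY^{-1}\end{bmatrix},\qquad P_N=\begin{bmatrix}-D&A^T\\ A&ZY^{-1}\end{bmatrix},$$

where $D=\operatorname{diag}(Q)$, and $Y$ and $Z$ are diagonal with positive entries. We recover [2, Theorem 4.6], again with no condition on $A$.

**Corollary 3.5.** *Let $Q$ be symmetric positive definite. Then $P_N$ is nonsingular and at least $m$ eigenvalues of $P_N^{-1}H_N$ are unit. Each eigenvalue $\lambda\ne1$ has the form*

$$\lambda=\frac{x^TQx+\delta}{x^TDx+\delta}>0,\qquad\delta=y^TZY^{-1}y,$$

*for some real $x\neq0$ and $y$. All eigenvalues lie in $[\lambda_{\min}(D^{-1}Q),\lambda_{\max}(D^{-1}Q)]$.*

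**Proof:** Apply Theorem 3.3 and the first part of Corollary 3.4 with $C=-Q$, $R_p=0$ and $R_d=ZY^{-1}$. □

## 4. Conclusions

A constraint preconditioner shares its last $m$ rows and its last $m$ columns with the augmented matrix. When the constraints are independent and the trailing block is zero, each of these rows and columns contributes a factor $1-\lambda$ to the characteristic polynomial. What remains is a bordered determinant, and for a definite leading block its zeros are Rayleigh quotients. This proves the main theorem of [2] without inverting or transforming either matrix. The regularized and nonlinear cases differ only in the number of columns that contribute a factor and in a nonnegative term added to the numerator and denominator of the quotient.
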